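# A Short Proof that Linear Thompson Sampling Needs Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamidi and Bayati showed that Linear Thompson Sampling (LinTS) without posterior inflation can incur linear regret for a time exponential in the dimension, even when all action sets are fixed in advance. This paper gives a short proof. We use a new instance in which a single decision creates the entire bias, so that the analysis reduces to the identity $\langle x-\varepsilon,x+\varepsilon\rangle=\|x\|^2-\|\varepsilon\|^2$ and the weak law of large numbers. The argument needs neither a Gaussian prior nor Gaussian noise, and it covers a unit-norm parameter with correctly specified noise. We also recover the bounds for both original examples. As a supplement, we show that no value of the inflation parameter improves on the rate $d^{3/2}\sqrt T$, up to logarithms, for parameters of norm $O(\sqrt d)$.

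## 1. Introduction

Online experiments often choose among treatments described by many features, and every poor choice has a cost. The stochastic linear bandit is the standard model of this problem. In each of $T$ rounds, a decision-maker selects a vector in $\mathbb R^d$ and observes a noisy linear reward. Regret is the reward lost relative to an oracle that knows the linear function.

Optimistic algorithms achieve the minimax regret $\widetilde O(d\sqrt T)$ (Dani et al. 2008, Abbasi-Yadkori et al. 2011). The main alternative, which goes back to Thompson (1933), acts greedily on a posterior sample. It attains the same rate in the Bayesian sense when its model is correct (Russo and Van Roy 2014). Its general frequentist guarantees require a posterior variance enlarged by a factor of about $d$, and give only $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013, Abeille and Lazaric 2017).

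The main contribution of Hamidi and Bayati (2020) is that this inflation cannot be dropped. If the true prior and noise variances differ, or the prior mean is shifted, uninflated LinTS can have linear regret for $e^{\Omega(d)}$ rounds. This is the result we reprove, as Theorem 1. Their conditional upper bounds are separate results and are not treated here.

The variance mismatch is the hard case. The original proof computes the expected bias of a two-dimensional block by a Gaussian decomposition, and bounds the block's sub-Gaussian norm. It then stacks $d$ blocks, derives a tail bound from their moment generating functions, and sums a waiting-time series.

Two observations remove most of this work.

1. **One choice can replace the $d$ blocks.** When offered a sphere, LinTS plays the direction of its own sample. The resulting error is an explicit inner product, whose leading term is a difference of squares. No expectation over a selected arm has to be computed.
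2. **The estimate needs no tail bound.** The exponential horizon comes from the Gaussian tail of the algorithm's own sampler. The error of the estimate only has to converge in probability.

The new instance has one infinite action set. The original one never offers more than two actions, so we prove the bound for it as well. This takes one additional line of Gaussian regression.

### 1.1. Other related literature

Our closest source is Hamidi and Bayati (2020). Examples 1 and 2 below are theirs. So is the plan of observing each coordinate once, creating a selection bias, and then offering an uninformative zero action. The regression step in Lemma 3 is the fact behind their bias decomposition, and our treatment of Example 2 condenses theirs.

Khamaru et al. (2021) and Lattimore (2023) show that an adaptive design can enlarge the error in one fixed direction by a factor of $\sqrt d$; see also Lin et al. (2023). Our instance shares the principle of moving the errors of many coordinates into one. Here the adaptive step is carried out by LinTS itself.

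Zhang (2022) gives a different lower bound for Thompson sampling, over a finite model class. Abeille et al. (2025) show that inflation is unnecessary on smooth, strongly convex action sets. Jaiswal et al. (2026) prove a lower bound of order $d^{3/2}\sqrt T$ for variance inflation of order $d$, which is the closest result to the large-inflation case of our Theorem 2.

### 1.2. Organization

Section 2 fixes the notation. Section 3 states the theorem and presents the examples. Section 4, which the main theorem does not use, treats arbitrary inflation. Section 5 concludes, and the proofs are in the appendices.

## 2. Setting and Notation

A parameter $\theta$ is drawn from a prior, which is a point mass in the frequentist case. In round $t$, the policy selects $A_t$ from a compact set $\mathcal A_t$ and observes $Y_t=\langle\theta,A_t\rangle+\varepsilon_t$. The noise variables are i.i.d. with mean zero and variance $\tau^2\ge0$. They are independent of $\theta$ and of the policy's randomization. All action sets in this paper are deterministic. We write

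$$
\operatorname{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_{A\in\mathcal A_t}\langle\theta,A\rangle-\langle\theta,A_t\rangle\Big].
$$

LinTS with inflation $\iota>0$ starts from $\widehat\theta_1=0$ and $\Sigma_1=I$. In round $t$, it draws $\widetilde\theta_t\sim\mathcal N(\widehat\theta_t,\iota^2\Sigma_t)$, plays a maximizer $A_t$ of $\langle\widetilde\theta_t,\cdot\rangle$ over $\mathcal A_t$, and sets

$$
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+A_tA_t^\top,\qquad
\widehat\theta_{t+1}=\widehat\theta_t+\frac{Y_t-\langle\widehat\theta_t,A_t\rangle}{1+A_t^\top\Sigma_tA_t}\,\Sigma_tA_t. \tag{1}
$$

This is the usual ridge update, rewritten with the Sherman–Morrison formula. Note that $\Sigma_t\preceq I$, and that playing $0$ changes nothing. Unless stated otherwise, $\iota=1$.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Limits of random variables are in probability as $d\to\infty$, with the noise law fixed. The letter $c$ denotes positive constants that may depend on the fixed parameters and laws, but not on $d$, $T$ or $\iota$. When $\sigma\ne\tau$, we put $s=\operatorname{sign}(\tau^2-\sigma^2)$.

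## 3. One choice can mislead LinTS

**Theorem 1 (Hamidi and Bayati 2020).** *Fix $\sigma>0$ and $\tau\ge0$, and let the noise be $\mathcal N(0,\tau^2)$. The following hold for uninflated LinTS and all large $d$.*

*(a) Suppose that $\sigma\ne\tau$ and the prior is $\mathcal N(0,\sigma^2I)$. There are deterministic action sets, in dimension at most $2d$, for which*
$$\operatorname{Regret}(T)\ge cT\qquad\text{whenever }3d\le T\le e^{cd}.$$
*One may use the sets of Example 1, which contain at most two actions each.*

*(b) Suppose that the prior on $\mathbb R^{3d}$ is $\mathcal N(\mu\mathbf 1,\sigma^2I)$ or $\mathcal N(0,\sigma^2I+\rho\mathbf 1\mathbf 1^\top)$, for fixed $\mu,\rho>0$. On the fixed three-action set of Example 2,*
$$\operatorname{Regret}(T)\ge cT\sqrt d\qquad\text{whenever }1\le T\le e^{cd}.$$

The condition $\sigma>0$ and a lower limit on $T$ in (a) are implicit in the original statement, since Example 1 has zero regret if $\sigma=0$ or $T\le2d$. Proposition 1 below proves the existence claim in (a), Proposition 2 gives the two-action version, and Proposition 3 gives (b).

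### 3.1. Intuition

Suppose that LinTS has observed each coordinate of a vector $x\in\mathbb R^d$ once, with noise vector $\varepsilon$. Its estimate is $(x+\varepsilon)/2$, and its error is $(x-\varepsilon)/2$. Their inner product is

$$
\tfrac14\big(\|x\|^2-\|\varepsilon\|^2\big)\approx\tfrac14(\sigma^2-\tau^2)d.
$$

So if $\sigma\neq\tau$, LinTS mispredicts the reward of its preferred unit vector by an amount of order $\sqrt d$, and the sign is known in advance. Now attach a new coordinate to every unit vector. The update (1) attributes a constant fraction of the prediction error to that coordinate.

An error of this size persists once the zero action is available. The following lemma makes this precise for all three examples.

**Lemma 1.** *Suppose that $\mathcal A_t=\{0\}\cup\mathcal K$ for all $t>n$, where $\mathcal K$ consists of one or two vectors of squared norm at most $3$. Let $b,\Delta,\iota>0$. Let $\mathcal B$ be an event, determined by $\theta$ and the first $n$ rounds, on which*
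$$
\max_{A\in\mathcal K}\langle\widehat\theta_{n+1},A\rangle\le-b
\qquad\text{and}\qquad
\max_{A\in\mathcal K}\langle\theta,A\rangle\ge\Delta.
$$
*If $n\le T\le\frac12\exp\big(b^2/(6\iota^2)\big)$, then rounds $n+1,\dots,T$ contribute at least $\frac12\mathbb P(\mathcal B)\,\Delta\,(T-n)$ to the regret.*

### 3.2. Example 0: Variance mismatch and a single choice

Write $\theta=(x_0,x)\in\mathbb R\times\mathbb R^d$, with coordinates indexed by $0,\dots,d$. We assume only that the law of $x_0$ does not depend on $d$, and that

$$
\|x\|^2/d\to\sigma^2\qquad\text{for some }\sigma\ge0\text{ with }\sigma\ne\tau.
$$

The prior $\mathcal N(0,\sigma^2I)$ is one such choice. The noise need not be Gaussian. The action sets are

$$
\mathcal A_t=\begin{cases}
\{e_t\}&\text{if }t\le d,\\
\{(1,u):u\in\mathbb R^d,\ \|u\|=1\}&\text{if }t=d+1,\\
\{0,\,se_0\}&\text{if }t>d+1.
\end{cases}
$$

**Lemma 2.** *In Example 0,*
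$$
\frac{\langle\widehat\theta_{d+2},e_0\rangle}{\sqrt d}\to\frac{\sigma^2-\tau^2}{5\sqrt{\sigma^2+\tau^2+2}}.
$$

The estimated reward of $se_0$ is thus of order $-\sqrt d$, while its true reward is $sx_0$. Lemma 1 now applies.

**Proposition 1.** *In Example 0, suppose that $\mathbb P(sx_0>0)>0$. For all large $d$ and all $T\le e^{cd}$, we have $\operatorname{Regret}(T)\ge c(T-d-1)$.*

**Remark 1.** Take $\theta=e_0$ and standard normal noise, so that $\sigma=0$ and $\tau=1$. The parameter is then a deterministic unit vector, all mean rewards lie in $[0,1]$, and the noise is exactly what LinTS assumes. The regret is still linear for exponentially long. The priors in Theorem 1 instead produce parameters of norm about $\sqrt d$.

### 3.3. Example 1: Variance mismatch and two actions per round

Let $\theta\sim\mathcal N(0,\sigma^2I_{2d})$ and $\varepsilon_t\sim\mathcal N(0,\tau^2)$, with $\sigma>0$ and $\sigma\ne\tau$. The action sets are

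$$
\mathcal A_t=\begin{cases}
\{e_t\}&\text{if }t\le2d,\\
\{e_{2i-1},e_{2i}\}&\text{if }t=2d+i,\ 1\le i\le d,\\
\{0,\,s\mathbf 1/\sqrt d\}&\text{if }t>3d.
\end{cases}
$$

Here LinTS chooses $d$ signs instead of one direction. The same difference of squares appears, now as a covariance.

**Lemma 3.** *In Example 1,*
$$
\frac{\langle\widehat\theta_{3d+1},\mathbf 1\rangle}{d}\to\frac{\sigma^2-\tau^2}{6\sqrt{\pi(\sigma^2+\tau^2+2)}}.
$$

**Proposition 2.** *In Example 1, for all large $d$ and $3d\le T\le e^{cd}$, we have $\operatorname{Regret}(T)\ge cT$.*

### 3.4. Example 2: Mean shift and a fixed action set

Let $\theta=M\mathbf 1+\sigma G$, where $\sigma\ge0$ and $G\sim\mathcal N(0,I_{3d})$. The scalar $M$ is either a constant $\mu>0$ or an independent $\mathcal N(0,\rho)$ variable with $\rho>0$. These are the two priors of Theorem 1(b). The noise is $\mathcal N(0,\tau^2)$, and every round offers $\{0,A',A\}$, where

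$$
A'=-\frac1{\sqrt d}\sum_{i=1}^de_i,\qquad A=A'+\frac1{\sqrt d}\sum_{i=d+1}^{3d}e_i.
$$

One play of the bad action $A'$ is enough to discredit the good action $A$.

**Proposition 3.** *In Example 2, for all large $d$, all $\iota>0$ and $1\le T\le\frac12e^{cd/\iota^2}$, we have $\operatorname{Regret}(T)\ge cT\sqrt d$.*

## 4. Thompson Sampling with Arbitrary Inflation

Hamidi and Bayati interpret their examples as showing that the rate $d^{3/2}\sqrt T$ cannot be improved for LinTS. Their formal lower bounds concern $\iota=1$, so we add a statement that covers every $\iota$. Small values fail by Proposition 3, and large values explore too much.

**Theorem 2.** *Let $d$ be large, let $d^2\le T\le e^d$, and let $\iota>0$ be arbitrary. There are a fixed action set in $\mathbb R^{3d}$, with vectors of norm at most $\sqrt3$, and a deterministic $\theta$ with $\|\theta\|\le\sqrt{3d}$, such that under standard normal noise*
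$$
\operatorname{Regret}(T)\ge c\,d^{3/2}\sqrt{T/\log T}.
$$

For $\|\theta\|\le S$, the upper bound of Abeille and Lazaric (2017) is $\widetilde O\big((\sqrt d+S)\,d\sqrt T\big)$. Theorem 2 matches it up to logarithms when $S$ is of order $\sqrt d$.

## 5. Conclusion and Discussion

Under a variance mismatch, the error of the ridge estimate is correlated with the estimate itself. LinTS acts on that estimate, so one free choice turns the correlation into an error of order $\sqrt d$ in a direction known beforehand. Only second moments are involved.

Our unit-norm instance uses changing action sets, and Example 2 uses a large parameter. Neither determines the regret of uninflated LinTS on a fixed action set with a unit-norm parameter, a question raised by Gopalan (2026).

## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** Condition on $\theta$ and the first $n$ rounds, and suppose that $\mathcal B$ holds. As long as only $0$ has been played after round $n$, the state of LinTS is unchanged. Each $\langle\widetilde\theta_t,A\rangle$ with $A\in\mathcal K$ is then normal, with mean at most $-b$ and variance at most $3\iota^2$. It is therefore nonnegative with probability at most $\frac12e^{-b^2/(6\iota^2)}$.

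By a union bound over $t$ and $A$, a first nonzero action occurs by time $T$ with probability at most $Te^{-b^2/(6\iota^2)}\le\frac12$. If none occurs, each of the $T-n$ rounds costs at least $\Delta$. ∎

**Proof of Lemma 2.** Put $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$. After $d$ rounds,

$$
\widehat\theta_{d+1}=\Big(0,\frac{x+\varepsilon}2\Big),\qquad
\Sigma_{d+1}=\operatorname{diag}\big(1,\tfrac12,\dots,\tfrac12\big).
$$

The last $d$ coordinates of the next sample are $(x+\varepsilon+\xi)/2$, where $\xi\sim\mathcal N(0,2I_d)$ is independent of $(x,\varepsilon)$. Hence LinTS plays $(1,u)$ with $u=(x+\varepsilon+\xi)/\|x+\varepsilon+\xi\|$.

In (1), the numerator is $x_0+\varepsilon_{d+1}+\frac12\langle x-\varepsilon,u\rangle$ and the denominator is $5/2$. Therefore

$$
\langle\widehat\theta_{d+2},e_0\rangle
=\frac25(x_0+\varepsilon_{d+1})
+\frac{\|x\|^2-\|\varepsilon\|^2+\langle x-\varepsilon,\xi\rangle}{5\,\|x+\varepsilon+\xi\|}. \tag{2}
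$$

By assumption and the weak law, the squared norms of $x$, $\varepsilon$ and $\xi$, divided by $d$, tend to $\sigma^2$, $\tau^2$ and $2$. Given $x$, their pairwise inner products are centered, with variances $\tau^2\|x\|^2$, $2\|x\|^2$ and $2\tau^2d$. By Chebyshev's inequality, these inner products divided by $d$ tend to zero. Dividing (2) by $\sqrt d$ gives the claim. ∎

**Proof of Proposition 1.** By Lemma 2, $\langle\widehat\theta_{d+2},se_0\rangle/\sqrt d\to-2\kappa$ for some $\kappa>0$. Choose $\Delta>0$ such that $p=\mathbb P(sx_0\ge\Delta)>0$. The event

$$
\mathcal B=\big\{\langle\widehat\theta_{d+2},se_0\rangle\le-\kappa\sqrt d\ \text{ and }\ sx_0\ge\Delta\big\}
$$

has probability at least $p-o(1)$. Apply Lemma 1 with $n=d+1$ and $b=\kappa\sqrt d$. ∎

**Proof of Lemma 3.** The matrix $\Sigma_t$ is diagonal during the first $3d$ rounds, so the $d$ coordinate pairs evolve independently and identically. By the weak law, the limit is $\mathbb EX$, where $X$ is the sum of the first two coordinates of $\widehat\theta_{3d+1}$.

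Let $x,\varepsilon\in\mathbb R^2$ be the parameter and the initial noise of this pair. As before, its sample in round $2d+1$ is $(x+\varepsilon+\xi)/2$ with $\xi\sim\mathcal N(0,2I_2)$. Put

$$
v=(1,1),\qquad w=(1,-1),\qquad U=\langle x-\varepsilon,w\rangle,\qquad V=\langle x+\varepsilon+\xi,w\rangle.
$$

LinTS plays $(v+\operatorname{sign}(V)w)/2$, so (1) gives

$$
X=\frac{\langle x+\varepsilon,v\rangle}2+\frac{\varepsilon_{2d+1}}3+\frac{\langle x-\varepsilon,v\rangle}{12}+\frac{U\operatorname{sign}V}{12}.
$$

The first three terms are centered. The pair $(U,V)$ is centered Gaussian, with $\mathbb E[UV]=2(\sigma^2-\tau^2)$ and $\mathbb E[V^2]=2(\sigma^2+\tau^2+2)$. Since $\mathbb E[U\mid V]=V\,\mathbb E[UV]/\mathbb E[V^2]$, we get

$$
\mathbb EX=\frac{\mathbb E[UV]\;\mathbb E|V|}{12\,\mathbb E[V^2]}=\frac{\sigma^2-\tau^2}{6\sqrt{\pi(\sigma^2+\tau^2+2)}}.\qquad∎
$$

**Proof of Proposition 2.** Let $A=s\mathbf 1/\sqrt d$. By Lemma 3, $\langle\widehat\theta_{3d+1},A\rangle/\sqrt d$ has a negative limit, while $\langle\theta,A\rangle\sim\mathcal N(0,2\sigma^2)$. As in Proposition 1, Lemma 1 shows that the rounds after $3d$ contribute at least $c(T-3d)$.

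Rounds $2d+1,\dots,3d$ all have the same expected regret $r$, which does not depend on $d$. We have $r>0$, because the two mean rewards differ almost surely and, given $\theta$, each action has positive probability. The total is at least $rd+c(T-3d)\ge\min(r/3,c)\,T$. ∎

**Proof of Proposition 3.** Choose $m>0$ such that $p=\mathbb P(M\ge2m)>0$. The variables $\langle\theta,A\rangle$, $-\langle\theta,A'\rangle$ and $-\langle\theta,A'\rangle-\varepsilon_1$ each equal $M\sqrt d$ plus a centered normal variable of bounded variance. So the event $\mathcal E$ that all three are at least $m\sqrt d$ has probability at least $p-e^{-\Omega(d)}$.

LinTS starts with $A'$ when $\langle\widetilde\theta_1,A'\rangle>0>\langle\widetilde\theta_1,A-A'\rangle$. Since $A'\perp A-A'$, this has probability $\frac14$ for every $\iota$, independently of $\mathcal E$. In that case $\widehat\theta_2=Y_1A'/2$. On $\mathcal B=\mathcal E\cap\{A_1=A'\}$ we thus have

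$$
\langle\widehat\theta_2,A\rangle=\langle\widehat\theta_2,A'\rangle=Y_1/2\le-m\sqrt d/2.
$$

Apply Lemma 1 with $n=1$, $b=m\sqrt d/2$ and $\Delta=m\sqrt d$. The first round also costs at least $\Delta$ on $\mathcal B$. Hence $\operatorname{Regret}(T)\ge\frac12\mathbb P(\mathcal B)\,mT\sqrt d$ for $1\le T\le\frac12e^{m^2d/(24\iota^2)}$. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 2.** Put $\iota_0=c_0\sqrt{d/\log T}$, where $c_0\in(0,1)$ is a small absolute constant. If $\iota\le\iota_0$, then $T$ lies in the range of Proposition 3 with $\mu=\tau=1$ and $\sigma=0$. The regret is then at least $cT\sqrt d\ge cd^{3/2}\sqrt T$.

Now let $\iota>\iota_0$. Offer $e_1$ together with all unit vectors orthogonal to $e_1$, and take

$$
\theta=\Delta e_1,\qquad \Delta=\frac{\iota_0d}{2\sqrt T}.
$$

For large $d$, the range of $T$ gives $4/\sqrt T\le\Delta\le\sqrt d$. The regret equals $\Delta\,\mathbb EL$, where $L$ counts the rounds with $A_t\ne e_1$. It suffices to prove that $\mathbb EL\ge cT$.

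Condition on the history before round $t$, and let $Z$ be the projection of $\widetilde\theta_t$ onto $e_1^\perp$. The matrix $\Sigma_t^{-1}$ is block diagonal, and its block on $e_1^\perp$ has trace at most $3d-1+T\le2T$. By Cauchy–Schwarz applied to the eigenvalues of this block,

$$
\mathbb E\|Z\|^2\ge\frac{\iota^2(3d-1)^2}{2T}\ge8\Delta^2.
$$

Each coordinate of $Z$ is normal, so $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. Minkowski's inequality then gives $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By the Paley–Zygmund inequality, $\|Z\|\ge2\Delta$ with probability at least $1/12$. Independently, the first coordinate of the sample falls below its mean with probability $1/2$. The best action in $e_1^\perp$ has sampled reward $\|Z\|$, so removing the conditioning gives

$$
\mathbb P(A_t\ne e_1)\ge\tfrac1{24}\,\mathbb P\big(\langle\widehat\theta_t,e_1\rangle\le2\Delta\big). \tag{3}
$$

Generate the noise for successive plays of $e_1$ in advance, and let $W_n$ be its partial sums. After $N$ plays of $e_1$, its estimated reward is $(N\Delta+W_N)/(N+1)$. By Kolmogorov's maximal inequality, $\max_{n\le T}|W_n|\le2\sqrt T$ with probability at least $3/4$.

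If $\mathbb EL\ge T/16$, we are done. Otherwise, Markov's inequality gives $L\le T/4$ with probability at least $3/4$. Both events then hold with probability at least $1/2$. On their intersection, every round $t\ge3T/4+1$ has $N\ge T/2$, and so

$$
\langle\widehat\theta_t,e_1\rangle\le\Delta+4/\sqrt T\le2\Delta.
$$

Summing (3) over these rounds gives $\mathbb EL\ge(T/4-1)/48$. ∎
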